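# Instance-Optimal Sampling with Adaptive Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of the potential are needed to sample a given Gibbs distribution, and we show that a derivative-free random walk with adaptive variance nearly attains this number. Consider any Lipschitz or semiconcave potential $F$ on the torus whose regularity constant lies strictly below a known bound. The optimal cost on $F$, over all algorithms, is an explicit integral $N(F)$, up to factors depending only on the dimension and on this margin. No convexity, nondegeneracy, analyticity or mixture structure is assumed. The integral is the volume of a conformal metric whose length scale is a function of the value of $F$. Using optimal transport, we prove a Poincaré inequality for every such metric, with a constant that is logarithmic in the ratio of the extreme length scales and otherwise independent of the potential and the dimension. Consequently, a single Metropolis scheme that stores $O(d)$ numbers is, in each fixed dimension, optimal up to logarithms on all these potentials at once. In $\mathbb R^d$, its cost is the conformal volume times $d^4$ and logarithmic factors.

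## 1 Introduction

Many computations in statistics and physics require samples from a Gibbs distribution
$$
\pi_G(x)=Z^{-1}e^{-F(x)/\varepsilon},\qquad Z=\int_\Omega e^{-F(x)/\varepsilon}\,dx, \tag{1}
$$
whose potential $F$ can only be evaluated pointwise. When $F$ has several wells and the temperature $\varepsilon$ is small, the overdamped Langevin dynamics needs exponentially long to move between them.

Faster methods are known for structured potentials. Simulated tempering takes polynomial time on mixtures of translates of a strongly log-concave density [3, 4]. For nondegenerate wells, bounds polynomial in $1/\varepsilon$ hold for sequential Monte Carlo [5], annealed importance sampling [6] and tempering chains [7]. Further polynomial bounds follow from conditions on the partition function [8]. For general smooth potentials, the available results concern the worst case over a class [9, 10]. They do not say what a particular potential costs.

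Global optimization does have such a theory. Bachoc, Cesari and Gerchinovitz [11] showed that certifying an $\varepsilon$-minimizer of a Lipschitz function takes about $\int(F-\min F+\varepsilon)^{-d}$ evaluations. Zhao [12] removed the logarithmic loss in their lower bound. The matching algorithms are tree searches, with constants exponential in $d$.

Engquist, Ren and Yang [1, 2] proposed a simpler mechanism, in which the variance of the noise depends on the current value of $F$. Their derivative-free iteration is
$$
X_{n+1}=X_n+\delta(X_n)\,\xi_n,\qquad \xi_n\sim\mathcal N(0,I), \tag{2}
$$
with $\delta^2\propto e^{F/\varepsilon}$ in [1]. They found that the exit time of the corresponding diffusion from a one-dimensional well does not depend on the barrier. Their general convergence rate, however, is exponentially small in $\operatorname{osc}F/\varepsilon$, and the exponential coefficient is expensive to simulate, as noted in [5]. The optimized diffusion coefficients of [13, 14] are in general not local functions of $F$. It is therefore natural to ask which variance should be used in (2), and how the result compares with the best possible algorithm.

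This work answers both questions. Let $s=1$ for Lipschitz potentials and $s=2$ for potentials with $\nabla^2F\preceq L$. The appropriate length scale and the associated volume are
$$
r_*(x)=\Big(\frac{s\,(F(x)-b_*)}{L}\Big)^{1/s},\qquad N(F)=\int_{\mathbb T^d}\frac{dx}{\omega_d\,r_*(x)^d}, \tag{3}
$$
where $\omega_d$ is the volume of the unit ball and $b_*$ is a free energy defined in (6). For smooth potentials, the variance is thus affine in $F$.

The first contribution is a convergence estimate that holds for every potential. Theorem 1 gives a dimension-free Poincaré inequality for the metric $|dx|/r(x)$, assuming only that $r$ is 1-Lipschitz. Theorem 2 transfers it to a Metropolized form of (2). Theorem 3 turns it into a sampler that finds $b_*$ by itself and whose cost is linear in the conformal volume.

The second contribution is optimality on each instance. Theorems 4 and 5 show that $N(F)$ is the order of the smallest possible cost on $F$. The lower bound applies to every algorithm that is correct on the regularity class, even one tailored to $F$ that uses derivatives and unlimited memory. In fixed dimension, the adaptive walk is within a factor $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ of this optimum.

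Several ingredients have precedents. Variance proportional to $F-\min F$, with a known minimum, is studied in [15], and Metropolis walks with position-dependent variance in [16]. Our reference measure resembles the $1/k$ ensemble of [17]. Weighted Poincaré inequalities for negative powers of *convex* functions appear in [18]. The proof of Theorem 1 combines McCann's displacement interpolation [19] with the method of canonical paths [20].

Section 2 sets up the conformal metric, and Section 3 proves the functional inequalities. Section 4 constructs the sampler. Section 5 compares it with arbitrary algorithms, and Section 6 concludes.

## 2 Adaptive Diffusion as a Conformal Brownian Motion

Throughout, $d\ge3$ and $B_R$ is the closed ball of radius $R$ about the origin. The letters $C,c$ denote positive numerical constants, and $C_d$ depends only on $d$. We identify measures with their densities.

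Fix $s\in\{1,2\}$ and $L>0$. Let $\mathcal F(L)$ consist of the functions $F:\mathbb R^d\to\mathbb R$, bounded below, such that

- $F$ is $L$-Lipschitz, if $s=1$;
- $F-L|x|^2/2$ is concave, if $s=2$.

The steepest well in this class has profile $\Phi(t)=Lt^s/s$. Its width and mass at temperature $\varepsilon$ are
$$
\ell=\Phi^{-1}(\varepsilon),\qquad Z_0=\int_{\mathbb R^d}e^{-\Phi(|x|)/\varepsilon}dx=\Gamma(1+d/s)\,\omega_d\ell^d\ \ge\ \omega_d\ell^d .
$$
For a *floor* $b\le\inf F$, put $r_b=\Phi^{-1}(F-b)$.

**Lemma 1.** *If $F\in\mathcal F(\theta^sL)$ with $\theta>0$, and $b\le\inf F$, then $r_b$ is $\theta$-Lipschitz.*

*Proof.* By rescaling $L$ we may take $\theta=1$. The case $s=1$ is clear. For $s=2$, each $x$ has a vector $p$ with
$$F(y)\le F(x)+p\cdot(y-x)+\tfrac L2|y-x|^2\quad\text{for all }y.$$
The choice $y=x-p/L$ gives $|p|\le Lr_b(x)$. Hence $r_b(y)^2\le(r_b(x)+|y-x|)^2$. ∎

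In particular, $F(y)\le\min F+\Phi(|y-x_0|)$ if $F\in\mathcal F(L)$ and $x_0$ is a minimizer.

We sample (1) with $F\in\mathcal F(L)$ on a known compact set $\Omega\subset B_R$, where $R\ge\ell$, and we assume that
$$
Z\ \ge\ \tfrac12 Z_0\,e^{-\inf F/\varepsilon}. \tag{4}
$$
This holds automatically in the following two settings.

- **The torus.** Here $F$ is $\mathbb Z^d$-periodic, $\Omega=[-\frac12,\frac12]^d$, $R=\sqrt d/2$ and $\varepsilon\le L/(8d)$. The mean of $\Phi(|x|)$ under $e^{-\Phi(|x|)/\varepsilon}/Z_0$ is $d\varepsilon/s$, so Markov's inequality gives
$$
\int_{B_{1/2}}e^{-\Phi(|x|)/\varepsilon}dx\ge Z_0/2 . \tag{5}
$$
Integrating around a minimizer yields (4).

- **Euclidean space.** Here $\Omega=B_R$ carries at least half of $\int_{\mathbb R^d}e^{-F/\varepsilon}$. That integral is at least $Z_0e^{-\inf F/\varepsilon}$, by Lemma 1 applied along a minimizing sequence.

The critical floor is
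$$
b_*=\varepsilon\log(Z_0/Z)-3\varepsilon,\qquad r_*=r_{b_*}. \tag{6}
$$
A steepest well with bottom at height $b_*$ would have mass $e^3Z$ and would dominate the target. Observing $F(x)$ excludes such a well centered within distance $r_*(x)$ of $x$. This is the reason for the choice (3). By (4), $b_*\le\inf F-2\varepsilon$, so $r_*\ge\ell$.

Let $g_b=\mathbf 1_\Omega\,e^{-(F-b)/\varepsilon}/Z_0$, which is a multiple of $\pi_G$. Since $Z_0\ge\omega_dt^de^{-\Phi(t)/\varepsilon}$ for all $t$, we have for $b\le\inf F$
$$
g_b\le\frac1{\omega_dr_b^d},\qquad I_b:=\int g_b=e^{-3-(b_*-b)/\varepsilon}. \tag{7}
$$
On the torus, this implies $N(F)\ge e^{-3}$.

**Lemma 2.** *Let $u=\varepsilon\,(4+d\log(R/\ell))$. If $\Phi(t)\ge u$, then the set*
$$A_t=\{x:\ r_*(x)\le t,\ \operatorname{dist}(x,\Omega)\le t\}$$
*has volume at least $e^{-4}\omega_dt^d$. Moreover, $r_*(0)\le(d+2)R$.*

*Proof.* Let $E_t=\{x\in\Omega:r_*(x)\le t\}$. By (7),
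$$e^{-3}Z_0=\int_0^\infty|E_{\Phi^{-1}(v)}|\,e^{-v/\varepsilon}\,\frac{dv}\varepsilon .$$
The range $v>u$ contributes at most $\omega_dR^de^{-u/\varepsilon}\le e^{-4}Z_0$. Since $2e^{-4}<e^{-3}$, some $t_0\in(0,\Phi^{-1}(u)]$ satisfies $|E_{t_0}|\ge e^{-4}\omega_dt_0^d$.

By Lemma 1, $A_t\supset E_{t_0}+B_{t-t_0}$, and the Brunn–Minkowski inequality gives the volume bound. Finally,
$$u\le(d+1)\varepsilon R/\ell\le\Phi((d+1)R),$$
so $r_*(0)\le t_0+R\le(d+2)R$. ∎

On the torus, the diffusion associated with (3) is
$$
\partial_t\rho=\nabla\cdot\Big(D\,\pi_G\,\nabla\frac{\rho}{\pi_G}\Big),\qquad D=\frac1{\omega_d\,r_*^{\,d-2}\,\pi_G}. \tag{8}
$$
The coefficient $D$ is a function of $F$, so (8) is one of the weighted Wasserstein gradient flows of [1], up to the unit of time. It is a time change of the Brownian motion of the metric $|dx|/r_*$. If we put $d=2$, it reduces to the derivative-free dynamics of [1].

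The unit of time is such that $\int(D/r_*^2)\,\pi_G=N(F)$. Thus $N(F)$ measures the number of displacements of length $r_*$ per unit time.

## 3 Exponential Convergence for Every Potential

In this section, $0<\ell\le S$ and $r:\mathbb R^d\to[\ell,S]$ is an arbitrary 1-Lipschitz function. We write
$$
\nu=\frac1{\omega_dr^d},\qquad \Lambda=\log\frac{eS}{\ell}.
$$
In applications to (1), we always take $S=(d+1)^3R$.

### 3.1 Convergence of the adaptive diffusion

**Theorem 1.** *Let $q$ be a probability density supported in $B_{S/(d+1)}$ with $q\le K\nu$, where $K\ge1$. There is a random Lipschitz curve $\gamma$ in $B_S$, from a point $X\sim q$ to a point $W$ uniform on $B_S$, such that for every Borel function $h\ge0$,*
$$
\mathbb E\Big(\int_\gamma h\,|dx|\Big)^2\le100\,K\Lambda\int_{B_S}h^2r^2\,\nu . \tag{9}
$$
*Consequently, for every $f\in C^1(\mathbb R^d)$,*
$$
\operatorname{Var}_q(f)\le100\,K\Lambda\int_{B_S}r^2|\nabla f|^2\,\nu . \tag{10}
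$$

*Proof.* Let $\nabla\varphi$ be the Brenier map from $q$ to the uniform distribution on $B_1$; see Appendix A. The first leg of $\gamma$ is
$$X_t=X+t\nabla\varphi(X),\qquad 0\le t\le t_1:=\frac{dS}{d+1}.$$
It stays in $B_S$. Since $\nabla\varphi$ is monotone, the map $X\mapsto X_t$ has a 1-Lipschitz inverse. Hence $X_t$ has a density $q_t$.

Apply Theorem A to $\varphi$ and to $|x|^2/2+t\varphi$. Almost surely,
$$\det\nabla^2\varphi(X)=\omega_dq(X),\qquad q_t(X_t)\det\big(I+t\nabla^2\varphi(X)\big)=q(X).$$
Minkowski's determinant inequality then gives
$$
\big(\omega_dq_t(X_t)\big)^{-1/d}\ \ge\ \big(\omega_dq(X)\big)^{-1/d}+t\ \ge\ K^{-1/d}\big(r(X)+t\big). \tag{11}
$$
On the other hand, $r(X)+t\ge\max\{r(X_t),t\}$, because $r$ is 1-Lipschitz. The transported mass therefore spreads at least as fast as the length scale can grow, and
$$(r(X)+t)\,q_t(X_t)\le\frac K{\omega_d}\max\{r(X_t),t\}^{1-d}.$$
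Since $\int_0^\infty\max\{r,t\}^{1-d}dt\le2r^{2-d}$, it follows that
$$
\mathbb E\int_0^{t_1}h(X_t)^2\,(r(X)+t)\,dt
\le\frac K{\omega_d}\int_{B_S}h^2\int_0^{t_1}\max\{r,t\}^{1-d}\,dt\,dy
\le2K\int_{B_S}h^2r^2\nu .
$$
The speed of $X_t$ is at most one, and $\int_0^{t_1}dt/(r(X)+t)\le\Lambda$. By Cauchy–Schwarz, the first leg satisfies (9) with constant $2K\Lambda$.

The first inequality in (11) also shows that $q_{t_1}\le1/(\omega_dt_1^d)$. This is at most $e$ times the uniform density on $B_S$.

For the second leg, recall that the uniform law on the sphere of radius $S$ in $\mathbb R^{d+2}$ projects to the uniform law on $B_S$. Lift $X_{t_1}$ to this sphere using the conditional law. Join the lift to an independent uniform point by the shortest great-circle arc, parametrized at constant speed by $[0,1]$, and project the arc back.

The resulting curve has speed at most $4S$. If both ends were uniform, every intermediate point would be uniform, by rotation invariance. The mean square of the integral of $h$ along the second leg is therefore at most
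$$\frac{16e\,S^2}{\omega_dS^d}\int_{B_S}h^2\le16e\int_{B_S}h^2r^2\nu .$$
Combining the legs gives (9), since $4K\Lambda+32e\le100K\Lambda$. For (10), use $\operatorname{Var}_q(f)\le\mathbb E(f(X)-f(W))^2$, which holds because $W$ is independent of $X$, and take $h=|\nabla f|$. ∎

**Corollary 1.** *On the torus, for every $F\in\mathcal F(L)$, strong solutions of (8) satisfy*
$$\chi^2(\rho_t\,\|\,\pi_G)\le e^{-t/(C_d\Lambda)}\,\chi^2(\rho_0\,\|\,\pi_G).$$

*Proof.* Lemma 2 and periodicity give $r_*\le(d+3)R\le S$. By (7), Theorem 1 applies with $r=r_*$, $q=\pi_G$ and $K=e^3$. The ball $B_S$ is covered by $C_d$ unit cells. For periodic $f$, inequality (10) thus becomes
$$\operatorname{Var}_{\pi_G}(f)\le C_d\Lambda\int_{\mathbb T^d}D|\nabla f|^2\pi_G.$$
Now use $\frac d{dt}\chi^2=-2\int D\,|\nabla(\rho_t/\pi_G)|^2\pi_G$ and Grönwall's inequality. ∎

### 3.2 Convergence of the derivative-free walk

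Let $\mathcal X=B_{(1+1/d)S}$, and let $m$ be the uniform density on $\mathcal X$. From $x$, propose the move (2),
$$y=x+\delta(x)\xi,\qquad \delta=\frac{r}{4d^{3/2}},$$
and accept it with probability
$$
\mathbf 1_{\mathcal X}(y)\,\min\Big\{1,\ \beta^{2d}e^{(1-\beta^2)|\xi|^2/2}\Big\},\qquad\beta=\frac{r(x)}{r(y)} . \tag{12}
$$
This is the Metropolis–Hastings rule for $\nu$ on $\mathcal X$. Its kernel $P$ is reversible, with Dirichlet form
$$\mathcal E(f)=\tfrac12\iint(f(y)-f(x))^2P(x,dy)\,\nu(x)\,dx.$$
The measure $\nu$ is not normalized.

**Theorem 2.** *There is a numerical constant $C_0\ge1$ with the following property. If $0\le g\le\nu$ is supported in $B_{S/(d+1)}$ and $I=\int g$, then for all $f\in L^2(\mathcal X)$,*
$$
\int f^2g\ \le\ C_0\max\{1,I\}\Big(\frac\tau2\,\mathcal E(f)+\int f^2m\Big),\qquad\tau=d^3\Lambda . \tag{13}
$$

*Proof.* We first show that nearby points have overlapping kernels, as in [21]. Let $x\in B_S$ and $|\xi|\le2\sqrt d$, an event of probability at least $3/4$. Then $|y-x|\le r(x)/(2d)$. Hence $y\in\mathcal X$, $\beta^{2d}\ge e^{-1}$ and $\beta^2-1\le3/(2d)$. The acceptance probability (12) is therefore at least $e^{-4}$.

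Suppose that $x,x'\in B_S$ and $|x-x'|\le\delta(x)/2$. The ratio $\lambda=\delta(x')/\delta(x)$ satisfies $|\lambda-1|\le1/(8d^{3/2})$. The relative entropy between the two proposals is thus at most
$$\tfrac18+\tfrac d2(\lambda^2-1-2\log\lambda)\le0.13.$$
By Pinsker's inequality, their total variation distance is at most $0.3$. It follows that $P(x,\cdot)$ and $P(x',\cdot)$ have a common minorant of mass at least $e^{-4}(1-0.3-\frac12)$.

Put $w(x)^2=\int(f(y)-f(x))^2P(x,dy)$, so that $\int w^2\nu=2\mathcal E(f)$. The triangle inequality in $L^2$ of the common minorant gives
$$
|f(x)-f(x')|\le C\,(w(x)+w(x')). \tag{14}
$$

Next, measure length along the curve $\gamma$ of Theorem 1 by $|dx|/\delta$. In this parameter, $\log\delta$ is $\frac14$-Lipschitz. Two points at parameter distance at most $2/5$ therefore satisfy $|x-x'|\le\delta(x)/2$.

If $\gamma$ has length at most $2/5$, apply (14) to its endpoints. Otherwise, cut it into arcs with lengths in $[\frac1{10},\frac15]$. On each arc, choose a point where $w$ does not exceed its average over that arc, and apply (14) to consecutive points. In both cases,
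$$|f(X)-f(W)|\le C\Big(w(X)+w(W)+\int_\gamma\frac w\delta\,|dx|\Big).$$

We may assume $I>0$. Take $q=g/I$ and $K=\max\{1,1/I\}$. The law of $X$ is at most $K\nu$, and that of $W$ is at most $\nu$. By (9) with $h=w/\delta$,
$$\mathbb E(f(X)-f(W))^2\le CK\tau\,\mathcal E(f).$$
Also $\mathbb Ef(W)^2\le e\int f^2m$. These two bounds control $\mathbb Ef(X)^2$, and multiplication by $I$ proves (13). ∎

## 4 Mean Running Time

### 4.1 Independent tours

We now stop the walk at a random time, in the spirit of regenerative simulation [22, 23]. This removes the need for a warm start and for any prior estimate of the mixing time.

A *tour* starts from $X_0\sim m$. At a state $x$, it stops with probability
$$\kappa(x)=\frac{m(x)}{\tau\,\nu(x)}\le\frac1\tau .$$
It makes a step of $P$ with probability $1/2$, and otherwise remains at $x$. Let $X_0,\dots,X_{\zeta-1}$ be its states, and define
$$\widehat I(g)=\frac1\tau\sum_{j<\zeta}\frac{g(X_j)}{\nu(X_j)} .$$

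**Proposition 1.** *We have $\mathbb E\zeta=\tau\nu(\mathcal X)$. For $g$ as in Theorem 2 and all integers $k\ge1$,*
$$
\mathbb E\,\widehat I(g)=I,\qquad\mathbb E\,\widehat I(g)^k\le k!\,I\,\big(C_0\max\{1,I\}\big)^{k-1}. \tag{15}
$$

*Proof.* The stopped kernel $P_\kappa=\frac12P+(\frac12-\kappa)\,\mathrm{Id}$ is self-adjoint on $L^2(\mathcal X,\nu)$. Its norm is at most $1-\min\kappa<1$. Let $G=(\mathrm{Id}-P_\kappa)^{-1}$.

We have $G\kappa=1$ and $m=\tau\kappa\nu$. Hence, for bounded $h$,
$$\mathbb E\sum_{j<\zeta}h(X_j)=\tau\langle\kappa,Gh\rangle=\tau\int h\,\nu .$$
This proves both identities.

Now put $h=g/(\tau\nu)$, viewed also as a multiplication operator. Inequality (13) says that
$$\langle f,hf\rangle\le C_0\max\{1,I\}\,\langle f,(\mathrm{Id}-P_\kappa)f\rangle.$$
Equivalently, $\|h^{1/2}Gh^{1/2}\|\le C_0\max\{1,I\}$. Ordering the $k$ time indices and applying the Markov property, as in Kac's moment formula [24], we obtain
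$$\mathbb E\,\widehat I(g)^k\le k!\,\tau\langle\kappa,(Gh)^k1\rangle=k!\,\tau\big\langle h^{1/2},(h^{1/2}Gh^{1/2})^{k-1}h^{1/2}\big\rangle.$$
Since $\tau\int h\nu=I$, this gives (15). ∎

### 4.2 The sampler

A tour *at floor $b$* uses the length scale
$$\bar r_b=\min\Big\{S,\ \max\big\{\ell,\ \Phi^{-1}((F-b)_+),\ \operatorname{dist}(\cdot,\Omega)\big\}\Big\}$$
and the measure $\nu_b=1/(\omega_d\bar r_b^{\,d})$. It needs at most one evaluation of $F$ per state.

For $b\le b_*$, Lemma 1 shows that $\bar r_b$ is 1-Lipschitz, and (7) shows that $g_b\le\nu_b$. Moreover,
$$\nu_b(\mathcal X)\le V:=\nu_{b_*}(\mathcal X).$$
We call $V$ the conformal volume. Since $b_*$ is unknown, the algorithm approaches it from below.

Given an accuracy $\eta\in(0,\frac12]$, set
$$n=\lceil C_1\log(d\Lambda/\eta)\rceil,\qquad k=\lceil\log(2/\eta)\rceil,\qquad M=2eC_0k,$$
where $C_1$ is a sufficiently large numerical constant. Let $u$ be as in Lemma 2. Start with $b=F(0)-\Phi((d+2)R)$, and let $F_{\rm best}$ always denote the smallest value of $F$ seen so far.

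1. Run $n$ tours at floor $b$. If $F_{\rm best}-b>2u$, increase $b$ by $(F_{\rm best}-b)/(d+1)$ and repeat this step.
2. Average $\widehat I(g_b)$ over $n$ tours at floor $b$. If the average is below $2e^{-5}$, increase $b$ by $\varepsilon$ and repeat this step, for at most $\lceil2u/\varepsilon\rceil+1$ rounds in all.
3. Run tours at floor $b$, accepting each with probability $\min\{1,\widehat I(g_b)/M\}$. From the first accepted tour, output a state $X_j$ chosen with probability proportional to $g_b(X_j)/\nu_b(X_j)$.

The choice in Step 3 can be updated while the tour runs. Only $O(d)$ real numbers need to be stored.

**Theorem 3.** *Let $F\in\mathcal F(L)$ satisfy (4). The algorithm stops almost surely, and its output is within $\eta$ of $\pi_G$ in total variation. There is an event $\mathcal G$ of probability at least $1-\eta/2$ such that the number $T$ of evaluations satisfies*
$$
\mathbb E[T\,\mathbf 1_{\mathcal G}]\ \le\ C\,d^4\Lambda^2\log(d\Lambda/\eta)\;V. \tag{16}
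$$
*On the torus, $V\le C^dN(F)$.*

*Proof.* By Lemma 2, the initial floor satisfies $0\le b_*-b\le\Phi((d+2)R)$.

*Step 1.* Consider a round with $b\le b_*$, and define $t$ by
$$\Phi(t)=\max\{u,\ d(b_*-b)\}.$$
Then $t\le d(d+2)R$, so $A_t\subset B_{(d+1)^2R}=B_{S/(d+1)}$. On $A_t$ we have
$$F-b\le(1+1/d)\,\Phi(t),\qquad\bar r_b\le(1+1/d)\,t .$$
Lemma 2 therefore gives $\nu_b(A_t)\ge e^{-5}$. Apply (15) to $g=\mathbf 1_{A_t}\nu_b$. By the second moment inequality, each tour visits $A_t$ with probability at least $e^{-5}/(2C_0)$.

Call the round good if some tour visits $A_t$. Suppose that the round is good and that $F_{\rm best}-b>2u$. The bound on $F-b$ over $A_t$ then forces $F_{\rm best}-b\le(d+1)(b_*-b)$. The updated floor is thus still at most $b_*$.

Each update multiplies $F_{\rm best}-b$ by $d/(d+1)$, so Step 1 has at most $Cd\Lambda$ rounds. If all of them are good, it ends with
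$$0\le b_*-b\le F_{\rm best}-b\le2u.$$

*Step 2.* Call a round good if its average is within $e^{-5}/2$ of $I_b$. When $b\le b_*$, we have $I_b\le1$. By (15) and Bernstein's inequality, the round is good with probability at least $1-2e^{-cn}$.

If a good round raises the floor, then $I_b<e^{-4}$, so $b+\varepsilon<b_*$ by (7). A sequence of good rounds must therefore stop within the prescribed limit. It does so with $b\le b_*$ and $I_b\ge e^{-5}$.

Let $\mathcal G$ be the event that all rounds of Steps 1 and 2 are good. There are at most $Cd\Lambda$ rounds, so $\mathbb P(\mathcal G)\ge1-\eta/2$ when $C_1$ is large. Given that the earlier rounds were good, a round has expected cost at most $n\tau V$. Summing over the rounds gives a bound of the form (16).

*Step 3.* Condition on a history in $\mathcal G$, and write $\widehat I=\widehat I(g_b)$. By (15) and $(k+1)!\le(2k)^k$,
$$\mathbb E(\widehat I-M)_+\le M^{-k}\,\mathbb E\widehat I^{\,k+1}\le e^{-k}I_b\le\tfrac\eta2I_b .$$
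The output lies in a Borel set $A$ with probability
$$\frac{\mathbb E\big[\widehat I(g_b\mathbf 1_A)\min\{1,M/\widehat I\}\big]}{\mathbb E\min\{\widehat I,M\}}\le\frac{\pi_G(A)}{1-\eta/2}.$$
Its conditional law is thus within $\eta/2$ of $\pi_G$, and the total error is at most $\eta$.

A tour is accepted with probability at least $I_b/(2M)$. By Wald's identity, Step 3 has expected cost at most $Ck\tau V$. This proves (16). Outside $\mathcal G$, tours are still finite and are accepted with positive probability, so the algorithm stops there too.

*The torus.* The set where $\bar r_{b_*}=S$ contributes at most $e$ to $V$. Among the remaining points, those with $|x|\ge\sqrt d$ have $\operatorname{dist}(x,\Omega)\ge|x|/2$ and contribute at most $2^dd\log(S/R)\le C^d$. The ball $B_{\sqrt d}$ meets at most $C^d$ unit cells, and each contributes at most $N(F)$. Since $N(F)\ge e^{-3}$, we conclude that $V\le C^dN(F)$. ∎

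## 5 Query Complexity Comparison

We now work on the torus with $L$ and $\varepsilon$ fixed. A query at $x$ may return any information determined by the germ of $F$ at $x$, including all derivatives that exist.

Call a randomized adaptive algorithm *admissible* if, for every periodic $F\in\mathcal F(L)$, it stops almost surely and its output is within $1/10$ of $\pi_G$ in total variation. Let $\mathrm{OPT}(F)$ be the infimum, over admissible algorithms, of the expected number of queries on the input $F$. The algorithm in this infimum may depend on $F$.

### 5.1 A lower bound for each potential

As in [11, 12], we perturb the given potential locally. Here the perturbation is a well that captures most of the Gibbs mass, and its location is drawn from the conformal volume.

**Theorem 4.** *Let $F\in\mathcal F(\theta^sL)$ be periodic, with $0<\theta<1$. With probability at least $1/2$, the number $T$ of queries made on $F$ by any admissible algorithm satisfies*
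$$T+1>\tfrac14(1-\theta)^dN(F).$$

*Proof.* Write $|\cdot|_{\mathbb T}$ for the distance on the torus. For $z\in\mathbb T^d$, define
$$F_z(x)=\min\{F(x),\ b_*+\Phi(|x-z|_{\mathbb T})\},\qquad U_z=\{x:|x-z|_{\mathbb T}\le r_*(x)\}.$$
Taking minima preserves the class, so $F_z\in\mathcal F(L)$. Outside the closed set $U_z$, the functions $F_z$ and $F$ agree. By (5) and (6),
$$\int_{\mathbb T^d}e^{-F_z/\varepsilon}\ge\tfrac12Z_0e^{-b_*/\varepsilon}=\tfrac12e^3Z\ge10Z .$$
The Gibbs distribution of $F_z$ therefore gives $U_z$ mass at least $9/10$. On the input $F_z$, the output lies in $U_z$ with probability at least $4/5$.

Run the algorithm on $F$ and on $F_z$ with the same randomness. The two runs agree until the first query in $U_z$. Hence, on the input $F$, a query or the output lies in $U_z$ with probability at least $4/5$.

Now draw $z$ independently with density $1/(N(F)\,\omega_dr_*^d)$. If $x\in U_z$, then $r_*(z)\ge(1-\theta)r_*(x)$ by Lemma 1. For each fixed $x$, it follows that
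$$\mathbb P_z(x\in U_z)\le\frac{(1-\theta)^{-d}}{N(F)}.$$
Put $a=\frac14(1-\theta)^dN(F)$. A union bound over the queries and the output gives
$$\tfrac45\le\mathbb P(T+1>a)+\frac{a\,(1-\theta)^{-d}}{N(F)}=\mathbb P(T+1>a)+\tfrac14 . \qquad∎$$

### 5.2 A matching upper bound

When memory is unrestricted, the logarithms in Theorem 3 can be removed. We combine optimistic subdivision [25] with adaptive rejection, as is done in A\* sampling [26].

**Theorem 5.** *There is an algorithm that, for every periodic $F\in\mathcal F(L)$, returns an exact sample from $\pi_G$ using at most $C^dN(F)$ values of $F$ in expectation.*

*Proof.* Maintain a partition of $\Omega$ into dyadic cubes, starting from $\{\Omega\}$. For a cube $Q$ with center $x_Q$ and circumradius $a_Q$, put
$$b_Q=F(x_Q)-\Phi(2a_Q),\qquad b=\min_Qb_Q .$$
A cube containing a minimizer shows that $b\le\min F$. Thus $r_b$ is 1-Lipschitz. Since $r_b(x_Q)\ge2a_Q$, we have $r_b\ge a_Q$ on $Q$. By (7), $|Q|\,g_b\le1$ on $Q$.

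A *trial* selects a cube $Q$ uniformly, selects $x$ uniformly in $Q$, and accepts $x$ with probability $|Q|\,g_b(x)$. An accepted point has law $\pi_G$. The probability of acceptance is $I_b$ divided by the number of cubes.

Each round performs $41\cdot2^d$ trials and returns the first accepted point. If there is none, it splits a cube with $b_Q=b$ into its $2^d$ children. With a fixed rule for ties, the sequence of partitions is deterministic, so the output has exactly the law $\pi_G$. A child $Q'$ of $Q$ satisfies $r_b(x_{Q'})\ge a_Q=2a_{Q'}$. Hence $b$ never decreases.

Suppose that $b\le b_*$ in round $j$. Every cube $Q$ split in the first $j$ rounds then has $r_*\le3a_Q$ throughout $Q$. Each of its children has side $a_Q/\sqrt d$ and contributes at least
$$\frac1{\omega_d(3\sqrt d)^d}\ge c^d$$
to $N(F)$. After $j$ splits, the partition consists of more than $j$ such children. Therefore $j\le j_*:=\lceil c^{-d}N(F)\rceil$.

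In a round $j>j_*$, we have $I_b\ge e^{-3}$, and there are at most $j2^d$ cubes. The round fails with probability at most $e^{-2/j}$. The probability of needing more than $j$ rounds is thus at most $((j_*+1)/(j+1))^2$, and the expected number of rounds is at most $2(j_*+1)$. Each round costs at most $42\cdot2^d$ evaluations, and $N(F)\ge e^{-3}$. ∎

Together with Theorem 3, these bounds give the main conclusion.

**Corollary 2.** *Let $d\ge3$, $\varepsilon\le L/(8d)$ and $0<\theta<1$. For every periodic $F\in\mathcal F(\theta^sL)$,*
$$\tfrac18(1-\theta)^dN(F)\ \le\ 1+\mathrm{OPT}(F)\ \le\ C^dN(F).$$
*The adaptive walk of Section 4.2 with $\eta=1/10$ is admissible. With probability at least $4/5$, its number of evaluations is at most*
$$\Big(\frac{C}{1-\theta}\Big)^d\,\Lambda^2\log\Lambda\;\big(1+\mathrm{OPT}(F)\big).$$

*Proof.* Combine Theorems 4 and 5, and apply Markov's inequality to (16). ∎

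### 5.3 Complexity comparisons

1. **Dependence on the landscape.** Let $s=2$, and suppose that $F-\min F$ is comparable to the squared distance from a compact submanifold of dimension $k<d$. Then $\min F-b_*\asymp\varepsilon(1+k\log(1/\varepsilon))$. As $\varepsilon\to0$, formula (3) gives
$$N(F)\asymp\log(1/\varepsilon)\quad(k=0),\qquad N(F)\asymp\big(\varepsilon\log(1/\varepsilon)\big)^{-k/2}\quad(k\ge1).$$
The logarithm in the second formula arises because the floor is the free energy $b_*$. The integral for optimization in [11, 12] uses $\min F-\varepsilon$ in its place.

2. **High dimensions.** The bound (16) contains no exponential constant, and $V$ can be polynomial in $d$. For example, suppose that $F\ge\min_{i\le J}\Phi(|x-\mu_i|)$ and $Z\ge Z_0/2$. Then $b_*<0$, and radial integration gives $V\le e+Jd\Lambda$. Mixtures of $J$ Gaussians with a common spherical covariance, studied in [3, 4], are a special case.

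3. **Two-sided smoothness.** The lower bound persists if algorithms need only be correct when $\nabla F$ is $L$-Lipschitz. Assume that $\nabla F$ is $L/36$-Lipschitz. For $r_*(z)\le1/6$, use the perturbation
$$F_z=F-(F(z)-b_*)\Big(1-\frac{|x-z|_{\mathbb T}^2}{9r_*(z)^2}\Big)_+^2 .$$
Its gradient is $L$-Lipschitz, and $F_z(z)=b_*$, so its partition function is again at least $10Z$. On the support of the perturbation, $\frac23r_*(x)\le r_*(z)\le2r_*(x)$. The proof of Theorem 4 then gives the threshold $\frac14\,9^{-d}\big(N(F)-6^d/\omega_d\big)$.

4. **The logarithm in Theorem 1.** It cannot be removed in any fixed dimension. Let $r=\max\{\ell,|x\mp e_1|\}$ on the unit balls about $\pm e_1$, and let $r=1$ elsewhere. Let $q$ be uniform on the two concentric balls of radius $\ell$. Take $f=\pm\log(1/r)$ on the two unit balls and $f=0$ elsewhere. The variance is $\log^2(1/\ell)$, while the integral in (10) is $2d\log(1/\ell)$.

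## 6 Concluding remarks

For algorithms that must be correct on a whole regularity class, the cost of sampling a given Gibbs distribution is governed by the volume of the metric $|dx|/r_*$. The barrier heights play no separate role. A random walk whose variance is a function of the potential attains this cost up to logarithms in fixed dimension, without gradients and without storing the landscape.

Three limitations remain. The method requires the bound $L$. The lower bound requires a margin $\theta<1$, and it matches the upper bounds only up to a factor exponential in $d$. Finally, the power $d^4$ in (16) has not been optimized.

## Appendix A. Monotone Transport

The proof of Theorem 1 uses the following results of Brenier and McCann; see [19, Theorem 4.4] and [27, Theorems 2.12 and 4.8].

**Theorem A.** *Let $q$ and $p$ be compactly supported probability densities on $\mathbb R^d$. There is a convex function $\varphi$ whose gradient pushes $q$ forward to $p$. For any such $\varphi$, the Alexandrov Hessian exists $q$-almost everywhere, and*
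$$p(\nabla\varphi(x))\det\nabla^2\varphi(x)=q(x)\qquad\text{for }q\text{-almost every }x.$$

Minkowski's determinant inequality is used in the form $\det(I+tA)^{1/d}\ge1+t(\det A)^{1/d}$, for $A\succeq0$ and $t\ge0$.
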